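# Chaotic phase slips of Kuramoto oscillators with time delay on a unidirectional ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kuramoto model with time delays on a unidirectional ring of $N\ge2$ oscillators. Assuming that the product of the coupling strength and the total delay is large, we find a nonempty open set of natural frequencies for which the ring has positive topological entropy, although it also has stable phase-locked states. Along the chaotic solutions the phases slip forever, and the waiting times between slips follow any prescribed sequence of "short" and "long". We also show that any two oscillators with distinct nonnegative natural frequencies have such solutions for a nonempty open set of coupling strengths and delays. The proof constructs a heteroclinic cycle of Shilnikov type without computer assistance. We do not claim that the chaotic set is attracting.

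## 1. Introduction

Neurons, lasers and electronic clocks adjust their rhythms through signals that take time to arrive. A basic description of this situation is the Kuramoto model [Ku84] with delayed coupling. Schuster and Wagner [SW89] found that already for two oscillators a long delay creates many stable phase-locked states. The stability and selection of such states have since been studied on larger networks, and on rings in particular [ES03, PYZ14, DSN20]. Much less is known about the solutions that never lock.

In this paper we consider the unidirectional ring
$$
\dot\theta_k(t)=\Omega_k+K\sin\big(\theta_{k-1}(t-\tau_k)-\theta_k(t)\big),\qquad k=1,\dots,N, \tag{1.1}
$$
where oscillator $1$ receives its signal from oscillator $N$. Here $N\ge2$, $K>0$ and $\tau_k\ge0$. The case $N=2$ is the model of [SW89]. We write
$$
T:=\sum_{k=1}^N\tau_k,\qquad \omega_k:=\dot\theta_k,\qquad u_k(t):=\theta_{k-1}(t-\tau_k)-\theta_k(t),\qquad D(\Omega):=\max_{j,k}|\Omega_j-\Omega_k|.
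$$

Carty, Choi, Cicolani and Pignotti [CCCP24], extending [CP21], proved frequency synchronization on strongly connected digraphs for small delays, large coupling and initial phase diameter less than $\pi$. Their last simulation concerns (1.1) with $N=10$ and $K=\kappa/(N-1)=8/9$. This ring satisfies $D(\Omega)<2K$ and synchronizes without delay. With long delays it shows an irregular motion, which they describe as being of chaotic type.

This raises a question: *can a delayed ring that has stable locked states be chaotic, and how many oscillators does it take?* A simulation is not decisive, since long delays also cause long transients. We show that the answer is yes, and that two oscillators suffice.

We first make the notion of chaos precise. A solution is *entire* if it is defined for all $t\in\mathbb R$. A *slip time* is a time at which $u_1\in\frac\pi2+2\pi\mathbb Z$. If $\Omega_1>\Omega_N$, then at a slip time
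$$
\dot u_1(t)=\omega_N(t-\tau_1)-\Omega_1-K\le\Omega_N-\Omega_1<0. \tag{1.2}
$$
Thus $u_1$ meets each level $\frac\pi2+2\pi m$ at most once, and it drops by $2\pi$ between consecutive slip times.

**Definition 1.1.** The ring (1.1) has *chaotic phase slips* if $\Omega_1>\Omega_N$ and there are disjoint compact intervals $J_0,J_1\subset(0,\infty)$ with the following property. For every $\sigma\in\{0,1\}^{\mathbb Z}$, there is an entire solution whose slip times form a sequence $(t_m)_{m\in\mathbb Z}$ with
$$
t_{m+1}-t_m\in J_{\sigma_m}\qquad\text{for all } m\in\mathbb Z.
$$

The functions $u:\mathbb R\to(\mathbb R/2\pi\mathbb Z)^N$ given by entire solutions form a compact space under locally uniform convergence. By the *topological entropy* of the ring we mean that of the translation flow on this space.

For $1\le n\le N-1$, the *two-group ring* is the ring with
$$
\Omega_1=\dots=\Omega_n=\Omega_+>\Omega_-=\Omega_{n+1}=\dots=\Omega_N .
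$$
We can now state the main result. It combines Theorem 3.1 (existence of a heteroclinic cycle) and Theorem 5.1 (dynamics near the cycle).

**Theorem A.** *Let $N\ge2$ and $1\le n\le N-1$. There is a constant $T_0$, depending only on $N$, such that the following hold.*

*(i) (prescribed coupling and delays) If $KT\ge T_0$, then there exist $\Omega_\pm$ for which the two-group ring has chaotic phase slips.*

*(ii) (prescribed frequencies) If $\Omega_+>\Omega_-\ge0$, then there exist pairs $(K,T)$, with $KT$ arbitrarily large, for which the two-group ring has chaotic phase slips, however $T$ is divided among the arcs.*

*In both cases $K/5\le D(\Omega)<2K$. Moreover, every ring (1.1) whose parameters $\Omega_k,K,\tau_k$ are sufficiently close to these has chaotic phase slips, positive topological entropy, and an exponentially stable phase-locked state.*

Without delay, the phase differences of $N\le3$ oscillators obey a flow on a torus of dimension at most two, whose entropy is zero [Yo77]. For $N=2,3$ the chaos is therefore caused by the delay.

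We are not aware of an earlier proof of chaos for (1.1), for any $N$. Numerical evidence of chaos in undelayed Kuramoto networks is given in [PMT05, BPM18]. The closest work is that of Sieber and Kalmár-Nagy [SK11]. They found numerically that an undelayed chain of four oscillators slips chaotically near a Shilnikov orbit, although it has a Lyapunov-type function.

Our first step is a shooting argument with two parameters. Oscillator $1$ leaves an unstable position and emits a pulse that lifts oscillator $n+1$ exactly onto its own unstable position. The two then exchange roles. The long delay makes both saddles of this cycle saddle-foci.

To obtain chaos by the mechanism of Shilnikov [Sh65], we need two nondegeneracy conditions along orbits that are not known explicitly. We derive both from a single count of sign changes, in the spirit of the discrete Lyapunov function of Mallet-Paret and Sell [MS96]. The last step uses the stretching of paths, as in [PZ04]. For a topological treatment of the Shilnikov phenomenon in another delay equation, see [LW16].

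The paper is organized as follows. Section 2 describes the spectrum of the locked states. Section 3 constructs the heteroclinic cycle, and Section 4 proves that it is nondegenerate. Section 5 establishes the symbolic dynamics and completes the proof of Theorem A.

## 2. Phase-locked states and their spectrum

Replacing $\theta_k(t)$ by $\theta_k(t+\tau_2+\dots+\tau_k)$ moves the whole delay to the arc from $N$ to $1$. This shifts each $u_k$ in time and leaves $u_1$ unchanged. We also rescale time so that $K=1$. From now on, $T$ and $\Omega_k$ stand for $KT$ and $\Omega_k/K$.

Extend the indices to $\mathbb Z$ by $\theta_{k-N}(t):=\theta_k(t-T)$ and $\Omega_{k-N}:=\Omega_k$. The same convention applies to every indexed family of functions below. Then $u_k=\theta_{k-1}-\theta_k$, and entire solutions satisfy
$$
\omega_k=\Omega_k+\sin u_k,\qquad \dot u_k=\omega_{k-1}-\omega_k,\qquad \sum_{k=1}^Nu_k(t)+\int_{t-T}^t\omega_N(s)\,ds=0. \tag{2.1}
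$$
We use three symmetries.

- **(S1)** Adding multiples of $2\pi$ to $\theta_1,\dots,\theta_N$ preserves the equations.
- **(S2)** Adding $2\pi jt/T$, $j\in\mathbb Z$, to $\theta_1,\dots,\theta_N$ adds $2\pi j/T$ to all natural frequencies. It lowers $u_1$ by $2\pi j$ and preserves $u_2,\dots,u_N$.
- **(S3)** The functions $-\theta_{k+n}$ solve the ring with natural frequencies $-\Omega_{k+n}$.

Let $X$ be the Banach space $C([-T,0],\mathbb R^N)$ modulo the constant multiples of $(1,\dots,1)$. The ring generates a continuous semiflow $\Phi^t$ on $X$. Each $\Phi^t$ is smooth, and its first two derivatives are uniformly bounded for bounded $t$. We refer to [HV93] for spectral decompositions, adjoint equations and local invariant manifolds.

A *phase-locked state* is a solution with $\omega_k\equiv\ell$ for all $k$. It is an equilibrium of $\Phi^t$, and it is described by constants $u_k$ with
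$$
\sin u_k=\ell-\Omega_k,\qquad \ell T+\sum_{k=1}^Nu_k=0. \tag{2.2}
$$
With $c_k:=\cos u_k$, the variational equation along any solution is
$$
\dot\xi_k=c_k(\xi_{k-1}-\xi_k). \tag{2.3}
$$
At a locked state with all $c_k\ne0$, its characteristic equation is
$$
p(\lambda)e^{\lambda T}=1,\qquad p(\lambda):=\prod_{k=1}^N\Big(1+\frac{\lambda}{c_k}\Big). \tag{2.4}
$$
The root $0$ comes from common rotations. When it is simple, it is not an eigenvalue on $X$.

**Lemma 2.1.** *Let $0<c_*\le|c_k|\le1$ for all $k$.*

*(a) If all $c_k$ are positive, then $0$ is a simple root of (2.4), and all other roots have negative real part.*

*(b) Suppose that exactly one $c_k$ is negative and that $T$ is large in terms of $N$ and $c_*$. Then:*

- *The roots with $\operatorname{Re}\lambda\ge0$ are $0$ and a real number $\mu\ge c_*/2$. Both are simple.*
- *The roots with $\operatorname{Re}\lambda<0$ are nonreal and simple, with at most one conjugate pair on each vertical line.*
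- *One such pair $-\rho\pm i\nu$ has $\rho\le c_*/8$, and all the other pairs satisfy $\operatorname{Re}\lambda<-\rho$ and $|\operatorname{Im}\lambda|>3\pi/T$.*

*Proof.* For (a), note that $T+\sum_k1/c_k>0$, and that $|p(\lambda)|>1$ when $\operatorname{Re}\lambda\ge0$ and $\lambda\neq0$.

For (b), set $C:=N/c_*$. Since $|p(x+iy)|$ is strictly increasing in $|y|$, each vertical line carries at most one root with $y\ge0$. In particular, $0$ is the only root on the imaginary axis. Nonreal roots are simple, because $T+\sum_k(\lambda+c_k)^{-1}$ is then nonreal.

Let $-c$ be the negative coefficient. A root with real part $x>0$ satisfies
$$
1-x/c\le|1-\lambda/c|\le e^{-Tx}.
$$
Since $1-x/c\ge e^{-2x/c}$ on $[0,c/2]$, for large $T$ this forces $x>c/2$, and then $|\lambda-c|<c/2$. On the boundary of this disc we have $|p|\ge\frac12>|e^{-\lambda T}|$. By Rouché's theorem the disc contains exactly one root $\mu$, which must be real.

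As $T\to\infty$, the function $p(z/T)e^z-1$ converges to $e^z-1$, locally uniformly in $z$ and uniformly in the $c_k$. Hence the disc $|\lambda|\le7\pi/(2T)$ contains exactly three roots: $0$ and a pair $-\rho\pm i\nu$ with $\nu T\to2\pi$. By the above, $0<\rho\le c_*/8$ for large $T$.

Let $\lambda=x+iy$ be any other root with $x<0$. From $|p(\lambda)|\le e^{C|\lambda|}$ we get $T|x|\le C|\lambda|$. Thus $|y|\ge\frac67|\lambda|>3\pi/T>\nu$. The function $x\mapsto\log|p(x+i\nu)|+Tx$ vanishes at $-\rho$, and its derivative on $[-\rho,0]$ is at least $T-2C>0$. So $x\ge-\rho$ would give
$$
0=\log|p(x+iy)|+Tx>\log|p(x+i\nu)|+Tx\ge0,
$$
which is impossible. ∎

For a continuous function $f$, let $Z_t(f)$ be its number of sign changes on $(-\infty,t]$. This is the supremum of all $j$ for which there are $t_0<\dots<t_j\le t$ with $f(t_{i-1})f(t_i)<0$ for $1\le i\le j$. We set $Z(f):=\sup_tZ_t(f)$. Clearly $Z_t(fg)\le Z_t(f)+Z_t(g)$. We will need the following form of Rolle's theorem.

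**Lemma 2.2.** *Let $\dot f+cf=g$ on $\mathbb R$, with $c$ and $g$ continuous. Then $Z_t(f)\le Z_t(g)+1$. If $f$ and $g$ are both positive, or both negative, near $-\infty$, then $Z_t(f)\le Z_t(g)$.*

*Proof.* After multiplying by an integrating factor, we may assume $c=0$. If $f$ alternates at $t_0<\dots<t_j$, then $g$ takes the sign of $f(t_i)$ somewhere in $(t_{i-1},t_i)$. This proves the first claim. For the second, by adding a point on the left if necessary, we may assume that $f(t_0)$ has the sign of $f$ near $-\infty$. Then $g$ also takes this sign before $t_0$. ∎

## 3. Existence of a heteroclinic cycle

In this section we consider the two-group ring and write $q:=n+1$. Let $\varepsilon\in(0,\frac1{10})$ be a constant depending only on $N$, to be fixed in Step III below. We use the parameters
$$
(a,b,T)\in\mathcal D:=\Big[\tfrac1{20},\,1-\tfrac\varepsilon2\Big]^2\times[T_0,\infty),
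$$
where $T_0$ is large in terms of $N$ and $\varepsilon$. Put $\alpha:=\arcsin a$ and $\beta:=\arcsin b$, and define the natural frequencies by
$$
\ell T=-\pi+(n-2)\beta-(N-n)\alpha,\qquad \Omega_+=\ell+b,\qquad \Omega_-=\ell-a. \tag{3.1}
$$
We are interested in the following three locked states.

| | $u_1$ | $u_2,\dots,u_n$ | $u_q$ | $u_{q+1},\dots,u_N$ | frequency |
|---|---|---|---|---|---|
| $P$ | $\pi+\beta$ | $-\beta$ | $\alpha$ | $\alpha$ | $\ell$ |
| $Q$ | $-\beta'$ | $-\beta'$ | $\pi-\alpha'$ | $\alpha'$ | $\ell+h$ |
| $P'$ | $-\pi+\beta$ | $-\beta$ | $2\pi+\alpha$ | $\alpha$ | $\ell$ |

Here $\alpha':=\arcsin(a+h)$ and $\beta':=\arcsin(b-h)$. The state $P'$ is a translate of $P$ under (S1). For $Q$, condition (2.2) reads
$$
hT=2(\alpha+\beta)+n(\beta'-\beta)-(N-n-2)(\alpha'-\alpha). \tag{3.2}
$$
The right-hand side is bounded, so every solution has $h=O(1/T)$. In this range the right-hand side is uniformly Lipschitz in $h$. By the contraction principle, (3.2) has exactly one solution, which is continuous on $\mathcal D$ and satisfies $0<h<\varepsilon/4$. Lemma 2.1(b) applies to $P$ and $Q$ with $c_*=\sqrt\varepsilon/2$.

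**Definition 3.1.** A heteroclinic orbit is a *simple connection* if the functions $c_k(t)=\cos u_k(t)$ have nowhere dense zero sets and $\sum_{k=1}^NZ(c_k)=2$.

**Lemma 3.1.** *There is a continuous function $F_n:\mathcal D\to\mathbb R$ such that:*

*(a) $F_n\le0$ if $a\le\frac18$, and $F_n\ge0$ if $a\ge1-2\varepsilon$;*

*(b) if $F_n(a,b,T)=0$, then there is a simple connection from $P$ to $Q$.*

*Proof.* Set $w_k:=\omega_k-\ell$. Then
$$
\dot u_k=w_{k-1}-w_k,\qquad w_k=\begin{cases}b+\sin u_k,&1\le k\le n,\\ \sin u_k-a,&q\le k\le N,\end{cases}\qquad w_0(t)=w_N(t-T)\le1-a.
$$
We regard the $k$-th equation as a scalar equation for $u_k$ with input $w_{k-1}$. A constant at which its right-hand side is nonpositive is an *upper barrier*: a solution strictly below it stays strictly below it. Lower barriers are defined in the same way.

In the variables $u_k$, the unstable eigensolution $y$ at $P$ satisfies $(\mu+c_k)y_k=c_{k-1}y_{k-1}$. Hence $c_1y_1,\dots,c_Ny_N$ are nonzero and have the same sign. We follow the branch of the unstable manifold on which all $w_k$ are positive near $-\infty$. Let $t^+\le\infty$ be the first time at which one of $w_1,\dots,w_N$ vanishes. We divide the proof into five steps.

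**Step I (departure from $P$).** For $t<t^+$, we have $u_k\in(-\beta,\pi+\beta)$ if $k\le n$, and $u_k\in(\alpha,\pi-\alpha)$ if $k\ge q$. The left endpoints are lower barriers, so they are not reached at $t^+$. For $k\neq1,q$ we have $\Omega_{k-1}=\Omega_k$. Thus $\pi/2$ is an upper barrier, and $u_k<\pi/2$ at all times.

We also have
$$
w_k(t)\le\sup_{s\le t}w_{k-1}(s),\qquad 2\le k\le N,\quad t\le t^+. \tag{3.3}
$$
Indeed, if the supremum is less than the largest possible value of $w_k$, then the angle in $(-\frac\pi2,\frac\pi2)$ at which $w_k$ equals it is an upper barrier up to time $t$.

Let $v:=\pi+\beta-u_1$. While $u_1\ge\pi/2$, the identity $w_1=2\sin\frac v2\cos(\beta-\frac v2)$ gives
$$
2d\,v\le w_1\le v
$$
for some $d\in(0,c_*/2)$ depending only on $\varepsilon$. We claim that $\dot v>d\,v$ as long as $u_1\ge\pi/2$ and $t\le t^+$. This holds near $-\infty$, where $\dot v/v\to\mu$. If it holds before time $t$, then (3.3) gives $w_0(t)\le v(t-T)\le e^{-dT}v(t)$. Therefore
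$$
\dot v(t)=w_1(t)-w_0(t)\ge(2d-e^{-dT})\,v(t)>d\,v(t),
$$
and the claim follows.

Consequently there is a first time at which $u_1=\pi/2$ or $t=t^+$. We take it as $t=0$. Then
$$
0\le w_0(t)\le\pi e^{d(t-T)}\qquad\text{for } t\le T. \tag{3.4}
$$
By (1.2), once $u_1$ has reached $\pi/2$ it stays below this value. Hence, if $t^+<\infty$, the only remaining possibility is
$$
u_q(t^+)=\pi-\alpha,\qquad \dot u_q(t^+)=w_n(t^+)>0.
$$

**Step II (overshooting and undershooting).** Let $\bar u:=\arcsin(1-a-b)\in(-\beta,\frac\pi2)$, and consider the condition
$$
u_k(t)<\bar u\qquad\text{for } k=1,\dots,n. \tag{3.5}
$$
Since $w_0\le1-a$, the constant $\bar u$ is an upper barrier for $u_1$, and then successively for $u_2,\dots,u_n$. So once (3.5) holds, it persists up to $t^+$. It gives $w_n<1-a$, which makes $\pi/2$ an upper barrier for $u_q$.

Let $U^+\subset\mathcal D$ be the set where $t^+<\infty$, or equivalently where $u_q$ exceeds $\pi-\alpha$ at some time. Let $U^-$ be the set where (3.5) and $u_q(t)<\pi/2$ hold together at some $t<t^+$. The previous paragraph shows that these sets are disjoint.

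They are also open in $\mathcal D$. Indeed, after rescaling the delay to one, the local unstable manifold depends continuously on the parameters. With suitable time origins, our orbit therefore varies continuously, uniformly on each half-line $(-\infty,t]$. We define
$$
F_n:=\operatorname{dist}(\cdot,\mathcal D\setminus U^+)-\operatorname{dist}(\cdot,\mathcal D\setminus U^-).
$$
The next two steps show that $U^+$ contains all points with $a\ge1-2\varepsilon$, and that $U^-$ contains all points with $a\le\frac18$. This proves (a).

**Step III (overshooting for $a$ near $1$).** Suppose that $t^+=\infty$, and set $m_k:=\int_0^1w_k\,dt$. Since $0<w_k\le2$, all $u_k$ and $w_k$ are $2$-Lipschitz. From $u_1(0)=\pi/2$ we get $w_1\ge\cos1>\frac12$ on $[0,\frac12]$, so $m_1\ge\frac14$.

For $2\le k\le n$ we have
$$
\max_{[0,1]}w_k^2\le8m_k,\qquad w_k\ge1-\cos(u_k+\beta)\ge\frac{2}{\pi^2}(u_k+\beta)^2.
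$$
Hence, with an absolute constant $C$,
$$
m_{k-1}=m_k+u_k(1)-u_k(0)\le m_k+Cm_k^{1/4}.
$$
It follows that $m_n\ge m_*$, where $m_*>0$ depends only on $N$. On the other hand,
$$
m_n=m_q+u_q(1)-u_q(0)\le1-a+\pi-2\arcsin a.
$$
We fix $\varepsilon$ so that the last expression is less than $m_*$ for $a\ge1-2\varepsilon$. For these $a$ we must have $t^+<\infty$.

**Step IV (undershooting for small $a$).** Define
$$
E_k:=\int_{-\beta}^{u_k}(b+\sin x)\,dx\quad(k\le n),\qquad E_k:=\int_\alpha^{u_k}(\sin x-a)\,dx\quad(k\ge q).
$$
Up to time $t^+$ these quantities are nonnegative, and $\dot E_k=w_k(w_{k-1}-w_k)$. At $-\infty$ we have $E_k=0$ for $k\ge2$, while $E_1=b(\pi+2\beta)+2\cos\beta$. The latter is increasing in $b$, so it is at most $2\pi$.

Let $t\le\min\{t^+,T/2\}$. By (3.4), for large $T_0$,
$$
\int_{-\infty}^tw_1^2\le2\pi+2\int_{-\infty}^tw_0<6.3 .
$$
For $k\ge2$ we use $\dot E_k\le\frac12(w_{k-1}^2-w_k^2)$ and $\dot E_k\le\frac14w_{k-1}^2$ to obtain
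$$
\int_{-\infty}^tw_k^2<6.3\quad(1\le k\le N),\qquad E_q(t)<1.575. \tag{3.6}
$$
In particular, if $t^+>T/2$, there is $t_1\in[0,T/2]$ with $\sum_kw_k(t_1)^2\le13N/T$. Since $u_k(t_1)\in(-\beta,\frac\pi2]$ for $k\le n$, and $1-a\ge\varepsilon/2$, condition (3.5) holds at $t_1$.

Now let $a\le\frac18$. The value of $E_q$ at $u_q=\pi-\alpha$ is at least
$$
\int_0^\pi(\sin x-a)\,dx\ge2-\frac\pi8>1.6 .
$$
By (3.6), $u_q$ stays a fixed distance below $\pi-\alpha$ up to time $T/2$, and so $t^+>T/2$. Since $w_q(t_1)=O(T^{-1/2})$, the angle $u_q(t_1)$ is close to $\alpha$. Thus the parameters lie in $U^-$.

**Step V (the connection).** Suppose that $F_n=0$. Then the parameters lie in neither $U^+$ nor $U^-$. Hence $t^+=\infty$, and for $t\ge t_1$ we have $u_q\in[\frac\pi2,\pi)$ and $|u_k|\le\frac\pi2$ for $k\ne q$. Consider
$$
\mathcal L(t):=\sum_{k=1}^NE_k(t)+\frac12\int_{t-T}^tw_N(s)^2\,ds\ge0 .
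$$
(Compare [SK11] for the undelayed functional, and [CY73] for convergence in the scalar case.) A direct computation gives $\dot{\mathcal L}=-\frac12\sum_k\dot u_k^2$. Since $\ddot u$ is bounded, we conclude that $\dot u\to0$.

By (2.1), every limit point of $u(t)$ satisfies (2.2), and by the bounds above it has the form of $Q$. Since (3.2) has only one solution, the orbit converges to $Q$.

It remains to count sign changes. By Step I, $Z(c_1)=1$, and $c_k>0$ for $k\ne1,q$. Put $g_k:=w_k-(1-a)$, which is negative near $-\infty$. The function $g_1$ increases on $(-\infty,0]$. If it is negative at a later time, it stays negative, because $\bar u$ is a barrier. Thus $Z(g_1)\le2$.

With $z:=u_q-\pi/2$, we have
$$
\dot g_k+c_kg_k=c_kg_{k-1}\quad(2\le k\le n),\qquad \dot z+\frac{\cos z-1}{z}\,z=g_n .
$$
Lemma 2.2 gives $Z(z)\le Z(g_n)\le\dots\le Z(g_1)\le2$. Since $z$ is negative near $-\infty$ and positive near $+\infty$, we get $Z(c_q)=Z(z)=1$.

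Finally, if some $u_k$ is constant on an interval, then by (2.1) so are $\omega_{k-1}$ and $u_{k-1}$. Repeating this, we find that $u_1$ is constant on intervals arbitrarily far in the past, which contradicts Step I. Hence the zero sets of the $c_k$ are nowhere dense. ∎

We can now close the cycle.

**Theorem 3.1.** *In each of the cases (i) and (ii) of Theorem A, the free parameters can be chosen so that, after normalization and a transformation (S2), the ring is given by (3.1) with $(a,b)\in[\frac1{10},1-\varepsilon]^2$ and has simple connections from $P$ to $Q$ and from $Q$ to $P'$.*

*Proof.* Apply (S3), followed by (S2) with $j=-1$. This gives a two-group ring with $N-n$ in place of $n$. The state $Q$ becomes the state $P$ of the new ring, with parameters $(b-h,a+h,T)$. The state $P'$ takes the form of $Q$, so by the uniqueness in (3.2) it is the state $Q$ of the new ring. Hence there is a simple connection from $Q$ to $P'$ whenever
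$$
G(a,b,T):=F_{N-n}(b-h,a+h,T)=0.
$$

Consider the square $[\frac1{10},1-\varepsilon]^2$. By Lemma 3.1, $F_n\le0$ on the side $a=\frac1{10}$ and $F_n\ge0$ on the side $a=1-\varepsilon$. The same holds for $G$ with respect to $b$. The Poincaré–Miranda theorem gives a common zero for every $T\ge T_0$. This settles case (i).

In case (ii), let $\Theta:=\Omega_-/(\Omega_+-\Omega_-)\ge0$ be computed from the prescribed frequencies, and take $K=(\Omega_+-\Omega_-)/(a+b)$. The normalized frequencies agree with (3.1) up to (S2) exactly when, for some integer $j$,
$$
H(a,b,T):=\big(a+(a+b)\Theta\big)T-\ell T-2\pi j=0 .
$$
Here $\ell T$ is bounded, and $a+(a+b)\Theta\ge\frac1{10}$. Given any $T'\ge T_0$, choose $j$ so that $H<0$ at $T=T'$. Then choose $T''>T'$ so that $H>0$ at $T=T''$. The Poincaré–Miranda theorem, applied to $(F_n,G,H)$, gives a common zero with $T\in[T',T'']$. ∎

## 4. Nondegeneracy of the cycle: counting sign changes

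From now on, we fix parameters as in Theorem 3.1, and constants may depend on them. The main tool of this section is a property of the linear system
$$
\dot f_k=c_{k-1}f_{k-1}-c_kf_k,\quad 1\le k\le N,\qquad (c_0f_0)(t)=(c_Nf_N)(t-T). \tag{4.1}
$$
Assume that the $c_k$ are continuous and converge exponentially fast to nonzero limits $c_k^\pm$ as $t\to\pm\infty$. The limiting systems have the characteristic equation (2.4). Their eigenvectors have no zero component, since the vanishing of one component forces that of the preceding one. We use two known results.

- **(R1)** [MP99, Proposition 7.2]. Let $f$ be a solution that decays exponentially as $t\to+\infty$. Then either $f$ decays faster than every exponential, or $f(t)=y(t)+O(e^{-(x+x')t})$ for some $x,x'>0$, where $y$ is a nonzero eigensolution of the limiting system for the roots with real part $-x$. The result covers equations of mixed type, so the corresponding statement holds at $-\infty$.
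- **(R2)** [Ga20]. If a solution decays faster than every exponential as $t\to+\infty$ and is not eventually zero, then each component has infinitely many sign changes on every sufficiently late interval of length $T$.

**Lemma 4.1.** *Suppose that both $c^-$ and $c^+$ satisfy the hypotheses of Lemma 2.1(b), that the $c_k$ have nowhere dense zero sets, and that $\sum_kZ(c_k)\le2$. Let $f\not\equiv0$ be a real entire solution of (4.1) that decays exponentially at both ends. Then, for some $v\in\mathbb C^N\setminus\{0\}$ and $\rho'>\rho$,*
$$
f(t)=\operatorname{Re}\big(e^{(-\rho+i\nu)t}v\big)+O(e^{-\rho't})\qquad\text{as } t\to+\infty,
$$
*where $-\rho\pm i\nu$ is the leading stable pair for $c^+$.*

*Proof.* By Grönwall's inequality, $f$ cannot decay faster than every exponential at $-\infty$. So (R1) gives $f(t)=e^{\mu t}(v^-+o(1))$ there, with a real eigenvector $v^-$. If $c_k^->0$, the eigenvector equation shows that $f_k$ and $c_{k-1}f_{k-1}$ have the same strict sign near $-\infty$. Lemma 2.2 then yields
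$$
Z_t(c_kf_k)\le Z_t(c_{k-1}f_{k-1})+Z(c_k).
$$
For the single index with $c_k^-<0$, the same holds with $1$ added on the right. Going once around the ring, we obtain
$$
Z_t(c_Nf_N)\le Z_{t-T}(c_Nf_N)+3 .
$$
Since $c_Nf_N$ has no sign changes near $-\infty$,
$$
Z_t(c_Nf_N)\le\frac{3t}T+C\qquad\text{for } t\ge0. \tag{4.2}
$$

The solution is not eventually zero. Indeed, if $f_k$ vanishes on a half-line, then so does $c_{k-1}f_{k-1}$, and hence $f_{k-1}$. Each turn around the ring extends the half-line by $T$, so we would get $f\equiv0$.

By (4.2) and (R2), $f$ does not decay faster than every exponential at $+\infty$. By (R1) and Lemma 2.1, it is asymptotic to $\operatorname{Re}(e^{\lambda t}v)$ for a nonreal root $\lambda$ with negative real part, and $v_N\neq0$. Therefore $f_N$ changes sign at least $|\operatorname{Im}\lambda|\,t/\pi-C$ times on $[0,t]$. Now (4.2) gives $|\operatorname{Im}\lambda|\le3\pi/T$, so $\lambda=-\rho\pm i\nu$. ∎

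We next introduce local coordinates. Take one of the saddles as the origin of $X$, and let $L^t$ be the linearized semigroup. Write $x=\zeta(x)\mathbf e+\Pi x$, where $\mathbf e$ is an unstable eigenvector and $\Pi$ is the stable spectral projection. By Lemma 2.1 and the variation of constants formula,
$$
\|L^t\Pi\|\le Ce^{-\rho t},\qquad \frac d{dt}\zeta(\Phi^tx)=\mu\,\zeta(\Phi^tx)+O(\|\Phi^tx\|^2). \tag{4.3}
$$
The local stable manifold is the zero set of a $C^2$ function $\chi(x)=\zeta(x)-\varphi(\Pi x)$, where $\varphi(0)=0$ and $D\varphi(0)=0$. For small $x$ and $0\le t\le1$,
$$
\chi(\Phi^tx)=\big(e^{\mu t}+O(\|x\|)\big)\chi(x). \tag{4.4}
$$
To see this, note that $\chi\circ\Phi^t$ vanishes at $x-\chi(x)\mathbf e$, and that its derivative in the direction $\mathbf e$ is $e^{\mu t}+O(\|x\|)$ between that point and $x$. We write $\lambda:=-\rho+i\nu$, and use subscripts $P,Q$ to distinguish the saddles.

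Let $\Gamma:\mathbb R\to X$ be the connection from $P$ to $Q$. By the invariance of the stable manifold and (4.4), there is a family $\Psi_t\in X^*$ such that
$$
\Psi_t=\Psi_{t'}\circ D\Phi^{t'-t}(\Gamma(t))\qquad\text{for } t\le t', \tag{4.5}
$$
and $\Psi_t$ is a positive multiple of $D\chi_Q(\Gamma(t))$ for large $t$. It is unique up to a positive constant factor. By (4.4), it decays exponentially as $t\to+\infty$.

**Lemma 4.2.** *(a) For some complex eigenvector $V_Q$ belonging to $\lambda_Q$,*
$$
\Gamma(t)-Q=\operatorname{Re}(e^{\lambda_Qt}V_Q)+o(e^{-\rho_Qt})\qquad\text{as } t\to+\infty .
$$
*(b) There is $c>0$ such that $|\Psi_t(V)|\ge c\|\Psi_t\|>0$ for all sufficiently negative $t$ and every unit eigenvector $V$ belonging to $\lambda_P$.*

*The corresponding statements hold for the connection from $Q$ to $P'$.*

*Proof.* The saddles are hyperbolic, so $\Gamma$ converges exponentially at both ends. The function $f=\dot u$ solves (4.1), and Lemma 4.1 applies to it. Integrating its expansion gives expansions of the same form for $u$ and $\omega$. A further integration gives the expansion of $\theta$, which is (a).

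For (b), we first show that $\Psi_t$ decays exponentially at $-\infty$. We have $\Psi_t(\dot\Gamma(t))=0$, and the direction of $\dot\Gamma(t)$ tends to that of $\pm\mathbf e_P$. Hence $\|\Psi_t\|\le C\|\Psi_t\circ\Pi_P\|$ for very negative $t$. For fixed $s>0$, (4.3) and (4.5) then give
$$
\|\Psi_t\|\le\big(Ce^{-\rho_Ps}+o(1)\big)\|\Psi_{t+s}\|\qquad\text{as } t\to-\infty,
$$
with $C$ independent of $s$. Taking $s$ large proves the decay.

By (4.5) and the variation of constants formula for (2.3), we have the adjoint representation [HV93, Chapter 6]
$$
\Psi_t(\xi)=\sum_{k=1}^N\psi_k(t)\xi_k(0)+\int_0^T(c_1\psi_1)(t+s)\,\xi_N(s-T)\,ds, \tag{4.6}
$$
where $\psi\not\equiv0$ solves
$$
-\dot\psi_k=c_{k+1}\psi_{k+1}-c_k\psi_k,\qquad (c_{N+1}\psi_{N+1})(t)=(c_1\psi_1)(t+T).
$$
Since $|\psi_k(t)|\le C\|\Psi_t\|$, the function $\psi$ decays exponentially at both ends.

Now set $f_k(t):=\psi_{N+1-k}(-t)$. This solves (4.1) with the coefficients $c_{N+1-k}(-t)$, which again satisfy the hypotheses of Lemma 4.1. Inserting the resulting expansion into (4.6), we obtain
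$$
\Psi_t=\operatorname{Re}(e^{-\lambda_Pt}W)+o(e^{\rho_Pt})\qquad\text{as } t\to-\infty,
$$
where $W\ne0$ is a left eigenvector belonging to $\lambda_P$. This eigenvalue is simple and nonreal, so $W(V)\ne0$ and $\overline W(V)=0$. Thus both $|\Psi_t(V)|$ and $\|\Psi_t\|$ are of exact order $e^{\rho_Pt}$.

The argument used only that the connection is simple, so it also applies to the second one. ∎

## 5. Emergence of chaos

We first describe the passage near $P$, which we take as the origin. The passage near $Q$ is treated in the same way. By (S1), a translate $\gamma$ of the second connection converges to $P$. We choose the sign of $\mathbf e$ so that $\zeta(\Gamma(t))>0$ near $-\infty$.

For small $\delta>0$, Lemma 4.2(a) and (4.3) allow us to choose the time origins so that
$$
\gamma(t)=\delta e^{-\rho t}\big(\operatorname{Re}(e^{i\nu t}V)+o(1)\big)\quad\text{as } t\to+\infty,\qquad \|V\|=1,\qquad \zeta(\Gamma(0))=\delta,
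$$
and
$$
\|\gamma(t)\|\le C\delta e^{-\rho t},\qquad \|\Gamma(-t)\|\le C\delta e^{-\mu t/2}\qquad\text{for } t\ge0 .
$$
In this section, $C$ does not depend on $\delta$.

Let $B_P$ be the closed ball of radius $\delta^2$ about $\gamma(0)$. The corresponding ball $B_Q$ has center $\Gamma(s_P)$ for some $s_P>0$. For $x\in B_P$ with $\chi(x)>0$, let $r(x)$ be the first time at which $|\zeta(\Phi^tx)|=\delta$.

**Lemma 5.1.** *If $\delta$ is sufficiently small, the following hold.*

*(a) The function $r$ is finite and continuous. Moreover, $r(x)\le\frac2\mu\log\frac1{\chi(x)}$, and $r(x)\to\infty$ as $\chi(x)\to0$.*

*(b) $\Phi^{r(x)}x\to\Gamma(0)$ uniformly as $r(x)\to\infty$. There are $A>0$ and $\phi\in\mathbb R$ such that, whenever $r=r(x)$ is sufficiently large,*
$$
\Big|\chi_Q\big(\Phi^{r+s_P}x\big)-Ae^{-\rho r}\cos(\nu r+\phi)\Big|\le\frac A2e^{-\rho r}. \tag{5.1}
$$

*Proof.* For a time step $\Delta\in[1,2]$, write $\Phi^\Delta=L^\Delta+g$. Then $g(0)=0$, $Dg(0)=0$ and $\|D^2g\|\le C$.

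**Step I (the exit time).** As long as $|\zeta|\le\delta$, we have $\|\Phi^tx\|\le C\delta$. This follows by induction from
$$
\|\Pi\Phi^jx\|\le C\delta+C\max_{i<j}\|\Phi^ix\|^2,
$$
which is a consequence of (4.3). Therefore (4.4) gives
$$
\tfrac12e^{\mu t/2}\chi(x)\le\chi(\Phi^tx)\le2e^{2\mu t}\chi(x)\qquad\text{for } 0\le t\le r(x).
$$
Since $\chi=\zeta+O(\delta^2)$ along this orbit, the exit occurs with $\zeta=+\delta$, and the bounds in (a) follow. The exit is transversal by (4.3), so $r$ is continuous.

**Step II (the exit point).** We claim that, for large $r=r(x)$,
$$
\|\Phi^rx-\Gamma(0)-\gamma(r)\|\le C\delta^2e^{-\rho r}. \tag{5.2}
$$
Let $m:=\lfloor r\rfloor$, $\Delta:=r/m$ and $t_j:=j\Delta$. Put
$$
\gamma_j:=\gamma(t_j),\qquad \Gamma_j:=\Gamma(t_j-r),\qquad z_j:=\Phi^{t_j}x-\gamma_j-\Gamma_j .
$$
Then $z_{j+1}=L^\Delta z_j+G_j(z_j)$, where $G_j(z):=g(\gamma_j+\Gamma_j+z)-g(\gamma_j)-g(\Gamma_j)$ satisfies
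$$
\|G_j(z)\|\le C\|\gamma_j\|\|\Gamma_j\|+C\big(\|\gamma_j\|+\|\Gamma_j\|+\|z\|\big)\|z\|.
$$
For large $r$, the boundary data $y:=\Pi z_0$ and $y':=\zeta(z_m)=-\zeta(\gamma(r))$ obey $\|y\|\le C\delta^2$ and $|y'|\le C\delta^2e^{-2\rho r}$. With these data held fixed, $(z_j)$ is a fixed point of the map
$$
(\mathcal Tz)_j:=L^{t_j}y+e^{\mu(t_j-r)}y'\mathbf e+\sum_{0\le i<j}L^{t_j-t_{i+1}}\Pi G_i(z_i)-\sum_{j\le i<m}e^{\mu(t_j-t_{i+1})}\zeta(G_i(z_i))\,\mathbf e .
$$
By Step I, our sequence lies in a ball of radius $C\delta$ for the maximum norm. On this ball $\mathcal T$ has Lipschitz constant $O(\delta)$, uniformly in $m$. So it has no other fixed point there.

Consider the closed subset defined by $\|z_j\|\le M\delta^2e^{-\rho t_j}$. On this subset,
$$
e^{\rho t_j}\|(\mathcal Tz)_j\|\le C\delta^2+C\sum_ie^{\rho t_i}\|G_i(z_i)\|\le C\delta^2+C(\delta+M\delta^2)M\delta^2 .
$$
Taking $M$ large and then $\delta$ small, we see that $\mathcal T$ maps the subset into itself. It therefore contains the fixed point, which proves (5.2).

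**Step III (arrival near $Q$).** Normalize $\Psi$ so that $\Psi_0$ is the derivative of $\chi_Q\circ\Phi^{s_P}$ at $\Gamma(0)$. This function vanishes at $\Gamma(0)$. By (5.2), for fixed $\delta$ and $r\to\infty$,
$$
\chi_Q(\Phi^{r+s_P}x)=\delta e^{-\rho r}\Big(\operatorname{Re}\big(e^{i\nu r}\Psi_0(V)\big)+O(\delta\|\Psi_0\|)+o(1)\Big),
$$
where the constant in the $O$-term does not depend on $\delta$. For small $\delta$, the point $\Gamma(0)$ is close to $P$. Lemma 4.2(b) then gives $|\Psi_0(V)|\ge c\|\Psi_0\|>0$, with $c$ independent of $\delta$. Hence (5.1) holds with $A=\delta|\Psi_0(V)|$, once $\delta$ is small enough. ∎

We are now ready to construct the chaotic solutions.

**Theorem 5.1.** *Every ring whose parameters are sufficiently close to those of Theorem 3.1 has chaotic phase slips. Its topological entropy is at least $\log2/\max(J_0\cup J_1)$.*

*Proof.* After rescaling time, the perturbed ring has the same total delay $T$. Its semiflow $\widetilde\Phi^t$ then acts on $X$ and commutes with (S1). By Grönwall's inequality, it is uniformly close to $\Phi^t$ on $X$ for bounded $t$. We fix $\delta$ so that Lemma 5.1 holds at both saddles. The balls and the functions $\chi$ and $r$ always refer to the unperturbed ring.

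**Step I (stretching of paths).** Let $\mu_0:=\min\{\mu_P,\mu_Q\}$ and $\Lambda:=2\pi/\min\{\nu_P,\nu_Q\}$. For large $R$, set
$$
I_0:=[R,R+\Lambda],\qquad I_1:=I_0+2\Lambda+5,\qquad \eta:=e^{-\mu_0R/3}.
$$
Lemma 2.1 gives $\rho_P,\rho_Q\le\mu_0/4$. So, for large $R$, we have $\frac A2e^{-\rho r}\ge2\eta$ on $I_0\cup I_1$ at both saddles.

Call a continuous path in $B_P$ or $B_Q$, parametrized by a compact interval, a *crossing* if the corresponding function $\chi$ takes on it a value $\ge\eta$ and a value $\le0$. For large $R$, a segment through the center of the ball in the direction $\mathbf e$ is a crossing.

Take a crossing in $B_P$, and follow it from a point where $\chi\ge\eta$ to the first zero of $\chi$. By Lemma 5.1(a), $r$ starts below $R$ and tends to infinity. Hence, for each $i\in\{0,1\}$, there is a compact subpath on which $\chi>0$ and the range of $r$ is exactly $I_i$.

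By Lemma 5.1(b), for large $R$ the map $x\mapsto\Phi^{r(x)+s_P}x$ sends this subpath within distance $\delta^2/2$ of the center of $B_Q$. By (5.1), $\chi_Q$ takes values $\ge2\eta$ and $\le-2\eta$ on the image. Once $R$ is fixed, the times involved are bounded. So, for a sufficiently small perturbation, the map
$$
x\mapsto\widetilde\Phi^{\,r(x)+s_P}x
$$
sends the subpath to a crossing in $B_Q$. In the same way, every crossing in $B_Q$ has subpaths that are sent to crossings in the translate of $B_P$ near $P'$.

**Step II (slip times).** We iterate Step I, choosing $I_0$ at every visit to a translate of $Q$, and a prescribed interval at every visit to a translate of $P$. This produces nested compact parameter intervals on the initial crossing. A point of their intersection gives a solution of the perturbed ring that follows all the choices.

Let $s_1$ be the slip time of $\Gamma$. We may assume that $\delta$ was chosen so small that $1<s_1<s_P-1$. If $R$ is large and the perturbation is small, then in each passage from $B_P$ to $B_Q$ our solution slips within one time unit of $r(x)+s_1$. Successive cycles cross successive levels $\frac\pi2-2\pi m$. By (1.2), there are no further slips between these.

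The time between two consecutive slips therefore lies in
$$
J_i:=s_P+s_Q+I_0+I_i+[-2,2],
$$
where $I_i$ is the interval chosen at the intervening visit to a translate of $P$. The intervals $J_0$ and $J_1$ are disjoint, since $\min J_1=\max J_0+1$.

Given $\sigma\in\{0,1\}^{\mathbb Z}$, take solutions realizing $(\sigma_m)_{m\ge-M}$. Shift them so that the slip with index $0$ occurs at time $0$, and use (S1) to keep their phases bounded at that time. By the Arzelà–Ascoli theorem, a subsequence converges to an entire solution as $M\to\infty$. We may assume that each slip time converges as well. By (1.2), the limits are all the slip times of the limiting solution. This verifies Definition 1.1.

**Step III (entropy).** Let $\Sigma$ be the set of functions $u$, taken modulo $2\pi$, that come from entire solutions with slip times $(t_m)_{m\in\mathbb Z}$ such that $t_0=0$ and all gaps lie in $J_0\cup J_1$. The limiting argument above shows that $\Sigma$ is compact and that each $t_m$ is continuous on it.

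The first return map is a homeomorphism of $\Sigma$, and the sequence of gaps defines a continuous factor map onto the full shift on two symbols. Thus the return map has entropy at least $\log2$. The return time is at most $\max(J_0\cup J_1)$, so the variational principle and Abramov's formula give the stated bound. ∎

*Proof of Theorem A.* Theorems 3.1 and 5.1 give the chaotic phase slips and the positive entropy. Moreover, $D(\Omega)/K=a+b\in[\frac15,2-2\varepsilon]$.

It remains to find a stable locked state. In normalized units, and for all nearby parameters, the set of $\ell$ with $|\ell-\Omega_k|<1$ for every $k$ is an interval of length at least $\varepsilon$. On this interval, the function
$$
\ell\mapsto\ell T+\sum_{k=1}^N\arcsin(\ell-\Omega_k)
$$
increases by at least $\varepsilon T$, which exceeds $2\pi$ for large $T_0$. So it takes a value in $2\pi\mathbb Z$. After changing $u_1$ by a multiple of $2\pi$, we obtain a solution of (2.2) with all $c_k>0$. By Lemma 2.1(a), this state is exponentially stable in $X$. ∎

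**Remark 5.1.** Since $\theta_1-\theta_N=-u_1+O(1)$ grows at least linearly, none of the solutions in Definition 1.1 achieves frequency synchronization. If $\sigma$ consists of alternating blocks of zeros and ones whose lengths grow fast enough, then even the mean frequency difference $\lim_{t\to\infty}(\theta_1(t)-\theta_N(t))/t$ fails to exist.

**Remark 5.2.** The frequency vectors in Theorem A are close to two-group vectors, and we give no lower bound on the size of the admissible perturbations. The theorem shows that chaos occurs in the regime $D(\Omega)<2K$, $KT\gg1$ explored in [CCCP24]. It does not decide whether the particular trajectory computed there is chaotic, or whether (1.1) can have a chaotic attractor.

## References

[BPM18] C. Bick, M. J. Panaggio and E. A. Martens, Chaos in Kuramoto oscillator networks, *Chaos* 28 (2018), 071102.

[CCCP24] C. Carty, Y.-P. Choi, C. Cicolani and C. Pignotti, Asymptotic synchronization of Kuramoto oscillators with time delay and non-universal interaction, arXiv:2406.01703.

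[CP21] Y.-P. Choi and C. Pignotti, Exponential synchronization of Kuramoto oscillators with time delayed coupling, *Commun. Math. Sci.* 19 (2021); arXiv:1910.00980.

[CY73] K. L. Cooke and J. A. Yorke, Some equations modelling growth processes and gonorrhea epidemics, *Math. Biosci.* 16 (1973), 75–101.

[DSN20] K. Dénes, B. Sándor and Z. Néda, Synchronization patterns in rings of time-delayed Kuramoto oscillators, arXiv:2003.14369.

[ES03] M. G. Earl and S. H. Strogatz, Synchronization in oscillator networks with delayed coupling: a stability criterion, *Phys. Rev. E* 67 (2003), 036204.

[Ga20] Á. Garab, Absence of small solutions and existence of Morse decomposition for a cyclic system of delay differential equations, *J. Differential Equations* 269 (2020), 5463–5490.

[HV93] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.

[Ku84] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence*, Springer, 1984.

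[LW16] B. Lani-Wayda and H.-O. Walther, A Shilnikov phenomenon due to state-dependent delay, by means of the fixed point index, *J. Dynam. Differential Equations* 28 (2016), 627–688.

[MP99] J. Mallet-Paret, The Fredholm alternative for functional differential equations of mixed type, *J. Dynam. Differential Equations* 11 (1999), 1–47.

[MS96] J. Mallet-Paret and G. R. Sell, Systems of differential delay equations: Floquet multipliers and discrete Lyapunov functions, *J. Differential Equations* 125 (1996), 385–440.

[PYZ14] J. P. Pade, S. Yanchuk and L. Zhao, Pattern recognition in a ring of delayed phase oscillators, arXiv:1408.4666.

[PZ04] D. Papini and F. Zanolin, On the periodic boundary value problem and chaotic-like dynamics for nonlinear Hill's equations, *Adv. Nonlinear Stud.* 4 (2004), 71–91.

[PMT05] O. V. Popovych, Y. L. Maistrenko and P. A. Tass, Phase chaos in coupled oscillators, *Phys. Rev. E* 71 (2005), 065201.

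[SW89] H. G. Schuster and P. Wagner, Mutual entrainment of two limit cycle oscillators with time delayed coupling, *Prog. Theor. Phys.* 81 (1989), 939–945.

[Sh65] L. P. Shilnikov, A case of the existence of a denumerable set of periodic motions, *Soviet Math. Dokl.* 6 (1965), 163–166.

[SK11] J. Sieber and T. Kalmár-Nagy, Stability of a chain of phase oscillators, *Phys. Rev. E* 84 (2011), 016227.

[Yo77] L.-S. Young, Entropy of continuous flows on compact 2-manifolds, *Topology* 16 (1977), 469–471.
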